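\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\renewcommand{\hat}{\widehat}
\newcommand{\pf}[1]{\medskip\noindent\emph{Proof of #1}\quad}
\newcommand{\epf}{\hfill$\Box$}

\title{The Exact Remainder Order in the Strong Representation of Kernel Smoothing Estimators for NA Random Variables with Right Censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For right censored negatively associated (NA) data, the kernel density and hazard estimators with bandwidth $b_n$ are known to have linear representations with remainder $O(b_n^{-1}(n^{-1}\ln n)^{1/2})$ a.s. This paper removes the factor $b_n^{-1}$ and finds the best possible order. For Lipschitz kernels the remainder is
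$O(\{n^{-1}(\ln b_n^{-1}+\ln\ln n)\}^{1/2}+(nb_n)^{-1}\ln n)$ a.s., with no stationarity or covariance condition. For every bandwidth sequence with $1/n\le b_n\to0$, we construct NA sequences that attain this order. In particular, the classical rate for independent data fails under negative association.
\end{abstract}

\section{Introduction}

Negative association describes random variables which tend to move in opposite directions. The notion goes back to Alam and Saxena (1981) and Joag-Dev and Proschan (1983).

\medskip\noindent\textbf{Definition} \emph{Random variables $T_1,\ldots,T_n$ are negatively associated (NA) if
$$\operatorname{cov}\big(\psi_1(T_i;i\in B_1),\psi_2(T_i;i\in B_2)\big)\le0$$
whenever $B_1,B_2$ are disjoint, $\psi_1,\psi_2$ are coordinatewise nondecreasing and the covariance exists. An infinite sequence is NA when all its finite parts are.}
\medskip

Joag-Dev and Proschan (1983) showed that the property passes to subfamilies, to unions of independent NA families, and to functions of disjoint subfamilies that are all nondecreasing or all nonincreasing. Shao (2000) compared maximal sums of NA variables with those of independent variables. Wang et al.\ (2013) introduced a larger class: a sequence is widely orthant dependent (WOD) with coefficients $q_n\ge1$ if, for all $n$ and $x_1,\dots,x_n$,
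$$P(T_i>x_i,\,i\le n)\le q_n\prod_{i\le n}P(T_i>x_i),\qquad P(T_i\le x_i,\,i\le n)\le q_n\prod_{i\le n}P(T_i\le x_i).$$
An NA sequence is WOD with $q_n=1$, and we always take $q_n=1$ in that case.

Consider non-negative survival times $\{T_i\}$ with a common continuous distribution function $F$, and non-negative censoring times $\{Y_i\}$ with a common continuous distribution function $G$. The two sequences are always independent of each other. One observes
$$X_i\triangleq T_i\wedge Y_i\quad\text{and}\quad\delta_i\triangleq I(T_i\le Y_i),\qquad i=1,\ldots,n.$$
Put $S_T\triangleq1-F$, $S_Y\triangleq1-G$, $\bar L\triangleq S_TS_Y$, $L\triangleq1-\bar L$ and $\tau_L\triangleq\sup\{t:L(t)<1\}$. The densities of $F$ and $G$, when they exist, are $f$ and $g$. The two sub-distribution functions and their empirical versions are
\begin{align*}
F_*(t)&\triangleq\int_0^tS_Y\,dF,& F_{*n}(t)&\triangleq\frac1n\sum_{i=1}^nI(X_i\le t,\delta_i=1),\\
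G_*(t)&\triangleq\int_0^tS_T\,dG,& G_{*n}(t)&\triangleq\frac1n\sum_{i=1}^nI(X_i\le t,\delta_i=0).
\end{align*}
Thus $L=F_*+G_*$. Let $L_n\triangleq F_{*n}+G_{*n}$ and $\bar L_n\triangleq1-L_n$. We identify these functions with the measures they generate. The Kaplan--Meier (1958) estimators of $F$ and $G$ are given by
$$1-\hat F_n(t)\triangleq\prod_{y\le t}\Big(1-\frac{F_{*n}\{y\}}{\bar L_n(y-)}\Big),\qquad 1-\hat G_n(t)\triangleq\prod_{y\le t}\Big(1-\frac{G_{*n}\{y\}}{\bar L_n(y-)}\Big),$$
where $y$ runs over the distinct observations. The cumulative hazard $H(t)\triangleq\int_0^tdF_*/\bar L$ is estimated by $\hat H_n(t)\triangleq\int_{[0,t]}dF_{*n}(y)/\bar L_n(y-)$.

Throughout, the kernel $k$ is a probability density of bounded variation that vanishes outside $[-1,1]$. Any bounded support reduces to this one by rescaling. With $k_b(x)\triangleq b^{-1}k(x/b)$, the density and hazard estimators are
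$$\tilde f_n(t)\triangleq\int k_b(t-x)\,d\hat F_n(x),\qquad\tilde h_n(t)\triangleq\int k_b(t-x)\,d\hat H_n(x).$$
Their centring terms and the kernel estimator of the sub-density are
$$f_n(t)\triangleq\int k_b(t-x)\,dF(x),\quad h_n(t)\triangleq\int k_b(t-x)\,dH(x),\quad f_n^*(t)\triangleq\int k_b(t-x)\,dF_{*n}(x).$$
We study the remainders
\begin{align*}
R_{1n}(t,b)&\triangleq\tilde f_n(t)-f_n(t)-\frac{f_n^*(t)-Ef_n^*(t)}{1-G(t)},\\
R_{2n}(t,b)&\triangleq\tilde h_n(t)-h_n(t)-\frac{f_n^*(t)-Ef_n^*(t)}{1-L(t)},
\end{align*}
in the norm $\|R_{jn}(b)\|\triangleq\sup_{0\le t\le\tau}|R_{jn}(t,b)|$, where $0<\tau<\tau_L$.

For independent data and bounded densities, Diehl and Stute (1988) bounded these remainders by
\begin{equation}\label{ds}
O\Big(\Big(\frac{\ln\ln n}{n}\Big)^{1/2}+\frac{\ln\ln n}{nb_n}\Big)\quad a.s.
\end{equation}
For NA data, Wu and Chen (2013) gave strong representations of $\hat F_n$ and $\hat H_n$. From them Shi, Xu and Xu (2024, Theorems 1 and 2) deduced
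\begin{equation}\label{old}
\|R_{jn}(b_n)\|=O\big(b_n^{-1}(n^{-1}\ln n)^{1/2}\big)\ \ a.s.\qquad\text{if } nb_n^2/\ln n\to\infty.
\end{equation}
(Our $f_n$ and $f_n^*$ are the quantities used in their proof. The display that introduces them in their paper has $F_*$ in place of $F$ and leaves the censoring out of $F_{*n}$.) Wu et al.\ (2022, 2025) carried this theory over to WOD data, where the kernel remainder has the bound \eqref{old} with $\ln(nq_n)$ in place of $\ln n$. The same order appears as a consistency rate in the work of Ba et al.\ (2026) on uncensored data under another form of negative dependence. However, the bound \eqref{old} is larger than $(nb_n)^{-1/2}$, the usual size of the linear term. It therefore cannot transfer the usual limit laws from $f_n^*$ to $\tilde f_n$ or $\tilde h_n$.

Our aim is to find the true order of the remainders. Write
$$a_n\triangleq\Big(\frac{\ln(nq_n)}n\Big)^{1/2},\qquad e_n(b)\triangleq\Big(\frac{\ln(1/b)+\ln\ln n}n\Big)^{1/2},\qquad r_n(b)\triangleq e_n(b)+\frac{\ln n}{nb}.$$
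Theorem 1 gives the bound $O(a_n+a_n^2/b)$ for WOD data, uniformly in $b$. For the bandwidths in \eqref{old} this removes the whole factor $b_n^{-1}$. Theorem 2 sharpens the bound to $O(r_n(b))$ for NA data and Lipschitz kernels. Theorem 3 shows that both orders are attained by NA sequences for every bandwidth sequence with $1/n\le b_n\to0$.

We fix $\tau_1\in(\tau,\tau_L)$ and put $b_0\triangleq\min\{1/8,(\tau_1-\tau)/2\}$. The letters $c$ and $C$ denote positive nonrandom constants that do not depend on $n,b,t$ and may change from line to line.

\section{Main results and their proofs}

We begin with five lemmas. The first three serve the upper bounds and the last two the lower bounds. Let
$$D_n\triangleq|F_{*n}-F_*|+|G_{*n}-G_*|,\quad D_n^+(x)\triangleq\max\{D_n(x),D_n(x-)\},\quad\Delta_n\triangleq\sup_xD_n(x).$$
Lemma 1 is of a known type (see Wu and Chen, 2013, and Wu et al., 2022). Its short proof is included.

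\begin{lemma}
If $\{T_i\}$ and $\{Y_i\}$ are WOD with coefficients $q_n$, then a.s.\ $\Delta_n\le5a_n$ for all large $n$.
\end{lemma}

\begin{lemma}
If $\{T_i\}$ and $\{Y_i\}$ are NA, then a.s., for all large $n$ and all intervals $J\subset[-1,\tau_1]$ of length $0<|J|\le1/2$,
$$\int_JD_n^2(x)\,dx\le C|J|\,e_n^2(|J|).$$
\end{lemma}

To treat both estimators at once, put
$$S_1\triangleq S_Y,\qquad S_{1n}(x)\triangleq1-\hat G_n(x-),\qquad S_2\triangleq\bar L,\qquad S_{2n}(x)\triangleq\bar L_n(x-).$$
Since $P(T_i=Y_l)=0$ for all $i,l$, almost surely no value occurs both as a censored and as an uncensored observation. The next lemma is deterministic. It holds for any sample with this property and any continuous $F,G$, whether or not they generated the sample.

\begin{lemma}
Suppose that $\bar L(x_0)\ge\rho>0$ and $\Delta_n\le\rho/8$. Then on $[0,x_0]$ we have $S_{jn}\ge\rho/2$ for $j=1,2$,
\begin{equation}\label{ipcw}
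d\hat F_n=dF_{*n}/S_{1n},\qquad d\hat H_n=dF_{*n}/S_{2n},
\end{equation}
and, with $C_\rho$ depending only on $\rho$,
\begin{equation}\label{stab}
|S_{jn}(x)-S_j(x)|\le C_\rho\Big\{D_n^+(x)+\int_{[0,x]}D_n^+\,d(L+L_n)\Big\}\le3C_\rho\Delta_n.
\end{equation}
\end{lemma}

\begin{remark}
The first identity in \eqref{ipcw} is the well-known inverse weighting form of the Kaplan--Meier estimator; see Satten and Datta (2001), and Mielniczuk (1986) for such weights in kernel estimation. We use it in place of a strong representation of $\hat F_n$. The factor $b_n^{-1}$ in \eqref{old} comes from smoothing the error of that representation.
\end{remark}

The lower bounds rest on the following construction. Let $\Phi$ be the standard normal distribution function. Given $n\ge2$, $\kappa>0$ and $0<\theta\le1$, put $\sigma\triangleq\theta(2n)^{-1/2}$. Take independent standard normal variables $N_1,\ldots,N_n$ and $\eta=(\eta_l)_{l\in\mathbb Z}$. Independently of them, take a centred normal vector $(W_1,\ldots,W_n)$ with
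$$\operatorname{cov}(W_i,W_{i'})=I(i=i')-\frac1{2n}.$$
Call the joint law $P$. Let $Q$ be the law obtained when the $W_i$ are instead independent standard normal. Define
\begin{gather*}
K_i\triangleq\max\{l\in\mathbb Z:W_i+\sigma\eta_l>l\kappa\},\qquad u_l\triangleq P(K_1<l),\\
U_i\triangleq u_{K_i}+(u_{K_i+1}-u_{K_i})\Phi(N_i),\qquad\zeta_l\triangleq\max_{m\ge0}(\eta_{l+m}-m\kappa/\sigma).
\end{gather*}
The maxima exist a.s., because $\eta_l=o(|l|)$. We call the intervals $[u_l,u_{l+1}]$ cells.

\begin{lemma}
We have $0<u_{l+1}-u_l\le\kappa$ and $P\le\sqrt2\,Q$. Under $P$, the variables $U_1,\ldots,U_n$ are NA and uniform on $(0,1)$. Under $Q$ and given $\eta$, they are i.i.d.\ with the continuous distribution function $\Lambda$ which is linear on each cell and satisfies
\begin{equation}\label{lam}
\Lambda(u_l)=\Phi(l\kappa-\sigma\zeta_l).
\end{equation}
\end{lemma}

\begin{lemma}
Fix $0<p_1<p_2<1$ and $\theta$. Let $n\to\infty$ and $n^{-2}\le\kappa=\kappa_n\to0$, and put $\gamma\triangleq(n^{-1}\ln(1/\kappa))^{1/2}$. There are $c_0,C_0>0$, depending only on $p_1,p_2$, such that each of the following holds with probability tending to one.

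(a) $|\Lambda(u)-u|\le C_0\theta\gamma$ for all $u\in[p_1,p_2]$.

(b) If $\theta=1$ and $n^{1/2}\kappa\to\infty$, then $\Lambda(u)\le u-c_0\gamma$ throughout some cell in $[p_1,p_2]$ of length at least $c_0\kappa$.

(c) If $\kappa=n^{-2}$ and $J\subset[p_1,p_2]$ is a nonrandom interval with $|J|\ge n^{-1/8}$, then some cell in $J$ has $\Lambda$-mass at least $c_0\theta(n^{-1}\ln n)^{1/2}$. The convergence of the probability is uniform in $J$.
\end{lemma}

Let $w(b)\triangleq\sup\{L(y)-L(x):x\le y\le\tau_1,\ y-x\le b\}$.

\begin{theorem}
Let $\{T_i\}$ and $\{Y_i\}$ be NA, or more generally WOD with $\ln q_n=o(n)$. Then a.s., for all large $n$, all $0<b\le b_0$ and $j=1,2$,
\begin{equation}\label{t1}
\|R_{jn}(b)\|\le Cb^{-1}a_n\{w(b)+a_n\}.
\end{equation}
In particular, if $f$ and $g$ are bounded on $[0,\tau_1]$, then
\begin{equation}\label{t1b}
\|R_{jn}(b)\|\le C(a_n+a_n^2/b).
\end{equation}
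\end{theorem}

\begin{theorem}
Let $\{T_i\}$ and $\{Y_i\}$ be NA, let $f$ and $g$ be bounded on $[0,\tau_1]$, and let $k$ be Lipschitz on $\mathbb R$. Then a.s., for all large $n$, all $0<b\le b_0$ and $j=1,2$,
\begin{equation}\label{t2}
\|R_{jn}(b)\|\le Cr_n(b)=C\Big\{\Big(\frac{\ln(1/b)+\ln\ln n}n\Big)^{1/2}+\frac{\ln n}{nb}\Big\}.
\end{equation}
\end{theorem}

\begin{theorem}
Let $f$ and $g$ be bounded on $[0,\tau_1]$ and bounded away from zero on some nondegenerate interval $[\alpha,\beta]\subset(0,\tau)$. Let $1/n\le b_n\to0$. For every kernel $k$ there are two independent NA sequences $\{T_i\}$ and $\{Y_i\}$, with marginals $F$ and $G$, such that
\begin{equation}\label{t3}
\limsup_{n\to\infty}\frac{\|R_{jn}(b_n)\|}{r_n(b_n)}>0\quad a.s.,\qquad j=1,2.
\end{equation}
For the uniform kernel $k=\frac12I_{[-1,1]}$, the same holds with $a_n+a_n^2/b_n$ in place of $r_n(b_n)$.
\end{theorem}

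\begin{remark}
Since $w(b)\to0$ as $b\to0$, the bound \eqref{t1} is of smaller order than \eqref{old} even when no densities exist. In \eqref{t1b} the densities are bounded slightly beyond $\tau$ because the kernel window at $\tau$ extends that far. For $b_n=n^{-1/5}$, the rate $n^{-3/10}(\ln n)^{1/2}$ in \eqref{old} becomes $n^{-1/2}(\ln n)^{1/2}$.

By Theorem 3 this cannot be improved, so \eqref{ds} is false for NA data. The statement on the uniform kernel shows that Theorem 2 does not extend to all kernels of bounded variation. The sequences in Theorem 3 are identically distributed, as the model requires, but need not be stationary. We make no optimality claim within the stationary subclass.
\end{remark}

Shi, Xu and Xu (2024, Proposition 1) proposed to derive a law of the iterated logarithm for $\tilde f_n$ from one for $f_n^*$, with \eqref{lil} below among the assumptions. This turns out to be exactly the condition under which the remainder is uniformly negligible on that scale for all NA data.

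\begin{proposition}
Assume the conditions of Theorem 2 and $1/n\le b_n\to0$. If
\begin{equation}\label{lil}
(\ln n)^2/(nb_n\ln\ln n)\to0,
\end{equation}
then $(nb_n/\ln\ln n)^{1/2}\|R_{jn}(b_n)\|\to0$ a.s.\ for $j=1,2$. If \eqref{lil} fails and $f,g$ are as in Theorem 3, then this conclusion fails for some NA sequences with marginals $F$ and $G$.
\end{proposition}

\pf{Lemma 1}
Let $\psi_1,\ldots,\psi_n\ge0$ be all nondecreasing or all nonincreasing. Writing $\psi_i=\int_0^\infty I(\psi_i>v)\,dv$ and using the WOD inequalities gives
$E\prod\psi_i(T_i)\le q_n\prod E\psi_i(T_i)$, and likewise for the $Y_i$.

Fix $x\le\infty$. The indicator $\xi_i=I(T_i\le x,T_i\le Y_i)$ is nonincreasing in $T_i$ and nondecreasing in $Y_i$. Apply the product inequality first to the $T_i$, conditionally on the $Y_i$, and then to the $Y_i$. With Hoeffding's lemma, this gives for every real $\lambda$
$$E\exp\Big\{\lambda\sum_{i\le n}(\xi_i-E\xi_i)\Big\}\le q_n^2e^{n\lambda^2/8}.$$
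Hence $P(|F_{*n}(x)-F_*(x)|>2a_n)\le2q_n^2e^{-8na_n^2}\le2n^{-8}$. The same holds for $G_{*n}$. Choose $x_1<\dots<x_n=\infty$ with $L(x_m)=m/n$. By the Borel--Cantelli lemma, both deviations are eventually at most $2a_n$ at all these points. Monotonicity then yields $\Delta_n\le4a_n+2/n$.\epf

\pf{Lemma 2}
The family $\{T_i\}\cup\{-Y_i\}$ is NA, and the indicator $\xi_i$ above is a nonincreasing function of $(T_i,-Y_i)$. So $\{\xi_i\}$ and $\{-\xi_i\}$ are NA. The same is true for the indicators defining $G_{*n}(x)$, which are nondecreasing in $(T_i,-Y_i)$.

Theorem 1 of Shao (2000) states that, for NA summands and nondecreasing convex $\psi$, the expectation of $\psi$ of the maximal partial sum is at most its value for independent summands with the same marginals. Together with Doob's $L^2$ inequality and Hoeffding's lemma, it gives
$$E\max_{n\le N}\exp\Big\{\lambda\sum_{i\le n}(\xi_i-E\xi_i)\Big\}\le4e^{N\lambda^2/8},\qquad\lambda\in\mathbb R.$$
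Therefore $Z_N(x)\triangleq N^{-1/2}\max_{n\le N}nD_n(x)$ satisfies $P(Z_N(x)>z)\le16e^{-z^2/2}$, and so $E\exp\{Z_N^2(x)/4\}\le17$. For $N=2^m$ and a dyadic interval $J$ of length $2^{-l}$, the inequalities of Jensen and Markov give
$$P\Big(\frac1{|J|}\int_JZ_N^2(x)\,dx>8\ln(2^lm)\Big)\le17\,(2^lm)^{-2}.$$
Only $O(2^l)$ such intervals meet $[-1,\tau_1]$, so these probabilities are summable over $J$, $l\ge1$ and $m\ge1$. Thus a.s.\ none of the events occurs for large $m$. Finally, $D_n^2\le2Z_{2^m}^2/n$ for $2^{m-1}<n\le2^m$, and an interval of length $v\le1/2$ is covered by two dyadic intervals of length in $[v,2v)$.\epf

\pf{Lemma 3}
At any point at most one of $F_{*n},G_{*n}$ jumps. Hence the product $(1-\hat F_n)(1-\hat G_n)$ telescopes to $\bar L_n$. It follows that $S_{1n}\ge S_{2n}\ge\rho/2$ on $[0,x_0]$, and that
$$d\hat F_n(x)=\frac{1-\hat F_n(x-)}{\bar L_n(x-)}\,dF_{*n}(x)=\frac{dF_{*n}(x)}{S_{1n}(x)}.$$
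The formula for $d\hat H_n$ is its definition, and \eqref{stab} is immediate for $j=2$.

For $j=1$, let $z(y)=G_{*n}\{y\}/\bar L_n(y-)$. As $G_*$ is continuous, $z(y)\le4D_n^+(y)/\rho\le1/2$. Since $|\ln(1-z)+z|\le z^2$ on $[0,1/2]$ and $-\ln S_1(x)=\int_0^xdG_*/\bar L$,
\begin{align*}
|\ln S_{1n}(x)-\ln S_1(x)|\le\sum_{y<x}z^2(y)&+\int_{[0,x)}\Big|\frac1{\bar L_n(y-)}-\frac1{\bar L(y)}\Big|\,dG_{*n}(y)\\
&+\Big|\int_{[0,x)}\frac{d(G_{*n}-G_*)}{\bar L}\Big|.
\end{align*}
The first two terms are at most $C_\rho\int_{[0,x]}D_n^+\,dL_n$. By partial integration the third is at most $\rho^{-1}D_n^+(x)+\rho^{-2}\int_0^xD_n\,dL$. It remains to note that $|u-v|\le|\ln u-\ln v|$ for $u,v\in(0,1]$.\epf

\pf{Lemma 4}
Put $\mu_l=l\kappa-\sigma\zeta_l=\min_{m\ge l}(m\kappa-\sigma\eta_m)$. Then $\{K_i<l\}=\{W_i\le\mu_l\}$, so
\begin{equation}\label{ul}
u_l=E\Phi(\mu_l/s),\qquad s\triangleq(1-1/(2n))^{1/2}.
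\end{equation}
The $\zeta_l$ are identically distributed, and for $z\ge0$ a union bound gives
\begin{equation}\label{tail}
P(|\zeta_l|>z)\le e^{-z^2/2}+\sum_{m\ge0}e^{-(z+m\kappa/\sigma)^2/2}\le(2+2\sigma/\kappa)e^{-z^2/2}.
\end{equation}
Thus the non-negative variable $\mu_{l+1}-\mu_l$ has mean $\kappa$, and \eqref{ul} gives $0<u_{l+1}-u_l\le\kappa$. Under $P$, the variable $U_i$ selects each cell with probability equal to its length and is uniform within it. So it is uniform on $(0,1)$. Under $Q$, the pairs $(W_i,N_i)$ are i.i.d.\ and independent of $\eta$, and $Q(K_i<l\mid\eta)=\Phi(\mu_l)$. This proves the statement about $\Lambda$.

The covariance matrix of $(W_i)$ under $P$ has eigenvalue $1/2$ in the direction $(1,\ldots,1)$ and eigenvalue $1$ on the orthogonal complement. Hence
$$\frac{dP}{dQ}=\sqrt2\exp\Big\{-\frac1{2n}\Big(\sum_iW_i\Big)^2\Big\}\le\sqrt2.$$

It remains to prove NA. We use Gaussian interpolation, an argument that goes back to Pitt (1982) and Joag-Dev et al.\ (1983). Fix $M$ and let $V_i$ be the vector with coordinates $N_i$ and $W_i+\sigma\eta_l$, $|l|\le M$. For $i\ne i'$, every coordinate of $V_i$ has non-positive covariance with every coordinate of $V_{i'}$, because
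$$\operatorname{cov}(W_i+\sigma\eta_l,W_{i'}+\sigma\eta_m)=-\frac1{2n}+\sigma^2I(l=m)\le0.$$
Let $V=(V_1,\ldots,V_n)$ have covariance matrix $\Sigma$, and let $V'$ be an independent copy. For smooth $\psi_1,\psi_2$ with bounded gradients, the Gaussian covariance identity (see Houdr\'e et al., 1998) reads
$$\operatorname{cov}(\psi_1(V),\psi_2(V))=\int_0^1E\big\langle\Sigma\nabla\psi_1(V),\nabla\psi_2(vV+\sqrt{1-v^2}\,V')\big\rangle\,dv.$$
The right side is non-positive when $\psi_1,\psi_2$ are nondecreasing and depend on disjoint sets of the vectors $V_i$.

This inequality extends to bounded nondecreasing Borel functions. Indeed, it suffices to treat indicators of upper sets. By inner regularity we may take these to be of the form $A=(\text{compact set})+(\text{non-negative orthant})$, which is closed. Then $I_A$ is the limit as $m\to\infty$ of the nondecreasing Lipschitz functions $(1-m\operatorname{dist}(\cdot,A))_+$, which can be smoothed by convolution.

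Now restrict the maximum defining $K_i$ to $|l|\le M$, with value $-M$ if the set is empty, and keep the numbers $u_l$ unchanged. The resulting $U_i^{(M)}$ is a nondecreasing function of $V_i$. So $U_1^{(M)},\ldots,U_n^{(M)}$ are NA. Almost surely they equal $U_1,\ldots,U_n$ for large $M$, and dominated convergence finishes the proof.\epf

\pf{Lemma 5}
We have $\sup_y|\Phi(y/s)-\Phi(y)|\le1/n$. Hence \eqref{ul} and \eqref{tail} imply
\begin{equation}\label{ul2}
|u_l-\Phi(l\kappa)|\le\sigma E|\zeta_0|+1/n\le C\sigma\{\ln(2+2\sigma/\kappa)\}^{1/2}+1/n.
\end{equation}
For large $n$ this is at most $C\theta\gamma$, which tends to zero. So the endpoints $u_l$ of the cells meeting $[p_1,p_2]$ satisfy $|l\kappa|\le C$. Only these $O(1/\kappa)$ indices are used below. In particular, all arguments of $\Phi$ stay in a bounded set, on which $\Phi'\ge c$.

(a) By \eqref{tail}, all these indices satisfy $|\zeta_l|\le3(\ln(1/\kappa))^{1/2}$, except with probability $O(\kappa^{-2}\kappa^{9/2})$. Now use \eqref{lam}, \eqref{ul2} and the linearity of $\Lambda$ on cells.

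(b) Here $\sigma=o(\kappa)$, so \eqref{ul2} gives $u_l=\Phi(l\kappa)+O(\sigma)$. Thus $[p_1,p_2]$ contains at least $c/\kappa$ pairwise disjoint cells, each of length at least $c\kappa$. Let $z=\frac12(\ln(1/\kappa))^{1/2}$. For these cells the events $\{\eta_l\ge z,\eta_{l+1}\ge z\}$ are independent, and for large $n$ each has probability at least $\kappa^{1/2}$. One of them therefore occurs with probability tending to one. Since $\zeta_m\ge\eta_m$, both endpoints $u_m$ of that cell satisfy
$$\Lambda(u_m)\le\Phi(m\kappa-\sigma z)\le u_m-c\sigma z+C\sigma\le u_m-c_0\gamma.$$
Linearity extends the inequality to the cell.

(c) The interval $J$ contains at least $n^{15/8}-2$ cells. Put $z_1=(3.6\ln n)^{1/2}$ and $z_2=(3.2\ln n)^{1/2}$. We have $P(\eta_0\ge z_1)\ge cn^{-1.8}(\ln n)^{-1/2}$ and $15/8>1.8$. So with probability tending to one there is a first cell $[u_{l^*},u_{l^*+1}]$ in $J$ with $\eta_{l^*}\ge z_1$. The event $\{l^*=l\}$ is independent of $\zeta_{l+1}$. By \eqref{tail}, the probability that $l^*$ exists and $\zeta_{l^*+1}>z_2$ is therefore at most $(2+2n^{3/2})n^{-1.6}\to0$. On the remaining event,
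$$\Lambda(u_{l^*+1})-\Lambda(u_{l^*})\ge\Phi(l^*\kappa-\sigma z_2)-\Phi(l^*\kappa-\sigma z_1)\ge c\sigma(\ln n)^{1/2}.$$
None of these bounds depends on $J$.\epf

\pf{Theorem 1}
By Lemma 1, a.s.\ Lemma 3 applies for all large $n$ with $x_0=\tau_1$ and $\rho=\bar L(\tau_1)$. From \eqref{ipcw} we obtain the exact decomposition
\begin{equation}\label{dec}
R_{jn}(t,b)=\int k_b(t-x)\Big\{\frac1{S_{jn}(x)}-\frac1{S_j(x)}\Big\}dF_{*n}(x)+\int\varphi\,d(F_{*n}-F_*)\triangleq I_1+I_2,
\end{equation}
where $\varphi(x)\triangleq k_b(t-x)\{1/S_j(x)-1/S_j(t)\}$. Both integrands vanish outside the window $J_t\triangleq[t-b,t+b]$.

Since $k$ is bounded and $F_{*n}(J_t)\le2w(b)+2\Delta_n$, \eqref{stab} gives
$$|I_1|\le Cb^{-1}\Delta_n\{w(b)+\Delta_n\}.$$
For $I_2$, suppose that $\psi$ vanishes outside $J_t$ and has total variation $\mathrm{TV}(\psi)$ on $\mathbb R$. Then for any finite signed measure $\nu$,
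\begin{equation}\label{bv}
\Big|\int\psi\,d\nu\Big|\le\mathrm{TV}(\psi)\sup\{|\nu(J)|:J\subset J_t\text{ an interval}\}.
\end{equation}
To see this, restrict $\nu$ to $J_t$, write $\psi$ as the difference of its positive and negative variations, and integrate over their level sets, which are half-lines. On $[0,\tau_1]$ we have $dL\ge\rho\,dG$. So the monotone function $1/S_j$ changes by at most $Cw(b)$ over $J_t$, and $\mathrm{TV}(\varphi)\le Cw(b)/b$. Hence
\begin{equation}\label{i2}
|I_2|\le Cb^{-1}w(b)\Delta_n.
\end{equation}
Lemma 1 now gives \eqref{t1}. For bounded densities $w(b)\le Cb$, and \eqref{t1b} follows.\epf

\pf{Theorem 2}
If $b\le n^{-1/4}$, then $a_n\le2e_n(b)$ and \eqref{t1b} suffices. Let $b>n^{-1/4}$ and $\varepsilon=e_n(b)$. For large $n$ we have $\varepsilon\le b$ and $\Delta_n\le b$, uniformly in such $b$.

The main step is to pass from the Lebesgue integrals in Lemma 2 to integrals against the random measure $L_n$. For $x+\varepsilon\le\tau_1$ put
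$$M(x)\triangleq D_n(x)+D_n(x+\varepsilon)+w(\varepsilon).$$
By monotonicity, $D_n^+\le M(x)$ on $(x,x+\varepsilon]$, and this interval has $(L+L_n)$-mass at most $2M(x)$. Each $y\in J_t$ lies in $(x,x+\varepsilon]$ exactly when $x\in[y-\varepsilon,y)$, and this set is contained in $[t-2b,t+b]$. By Fubini's theorem and Lemma 2, for all $t\in[0,\tau]$,
\begin{equation}\label{loc}
\int_{J_t}D_n^+\,d(L+L_n)\le\frac2\varepsilon\int_{t-2b}^{t+b}M^2(x)\,dx\le\frac C\varepsilon\Big\{\int_{t-2b}^{t+2b}D_n^2(x)\,dx+b\varepsilon^2\Big\}\le Cb\varepsilon.
\end{equation}
The interval $[0,\tau+b]$ is covered by $O(1/b)$ such windows, so the same integral over it is at most $C\varepsilon$. The first inequality in \eqref{stab} then gives $|S_{jn}-S_j|\le C(D_n^++\varepsilon)$ on $[0,\tau+b]$. Using \eqref{loc} again, together with $L_n(J_t)\le Cb$, we get
$$|I_1|\le Cb^{-1}\int_{J_t}(D_n^++\varepsilon)\,dL_n\le C\varepsilon.$$

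Since $k$ is Lipschitz and $1/S_j$ is Lipschitz on $(-\infty,\tau_1]$, the function $\varphi$ is Lipschitz with constant $C/b$. Partial integration, the Cauchy--Schwarz inequality and Lemma 2 give
$$|I_2|\le Cb^{-1}\int_{J_t}D_n(x)\,dx\le C\varepsilon.$$
By \eqref{dec}, this proves \eqref{t2}.\epf

\pf{Theorem 3}
Shrinking $[\alpha,\beta]$, we may assume that $F(\alpha),G(\alpha)>0$. Both $F$ and $G$ are bi-Lipschitz on $[\alpha,\beta]$. Lemma 5 will be used with $[p_1,p_2]=[F(\alpha),F(\beta)]$ or $[G(\alpha),G(\beta)]$.

We first explain how infinite sequences are built from finite blocks. Let $\mathcal N$ be an infinite set of integers. For each $n\in\mathcal N$ we shall specify a $T$-block and an independent $Y$-block, both of length $n$. The $T$-block is either an i.i.d.\ sample from $F$, in which case we put $F^\circ=F$, or the vector $(F^{-1}(U_i))_{i\le n}$ under $P$, in which case we put $F^\circ(x)=\Lambda(F(x))$. The $Y$-block and $G^\circ$ are defined in the same way from $G$. A superscript $\circ$ indicates that $(F,G)$ is replaced by $(F^\circ,G^\circ)$.

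By Lemma 4, the law of the two blocks is at most twice a law under which, given $(F^\circ,G^\circ)$, they are independent i.i.d.\ samples from $F^\circ$ and $G^\circ$. The Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990) bounds by $2e^{-2nz^2}$ the probability that an i.i.d.\ empirical distribution function has uniform error above $z$. Applied conditionally to the variables $(2\delta_i-1)X_i$, it shows that $n^{1/2}\Delta_n^\circ$ is bounded in probability. So if $n^{1/2}\varepsilon_n\to\infty$, the blocks satisfy $\Delta_n^\circ\le\varepsilon_n/2$ with probability tending to one.

Put $n_0=0$. Choose $n_1<n_2<\cdots$ in $\mathcal N$ so sparse that $2n_{m-1}/n_m\le\varepsilon_{n_m}/2$, and that at $n=n_m$ the last event and the events of Lemma 5 used below hold together with probability at least $1-2^{-m}$. Take independent blocks for different $m$. For $n_{m-1}<i\le n_m$, let $(T_i,Y_i)$ be the $i$th pair from the blocks of length $n_m$. Then $\{T_i\}$ and $\{Y_i\}$ are independent NA sequences with marginals $F$ and $G$. Their first $n_m$ pairs differ from those blocks in at most $n_{m-1}$ places. By the Borel--Cantelli lemma, a.s.\ for all large $n\in\{n_m\}$, the events of Lemma 5 occur and the actual sample satisfies
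\begin{equation}\label{circ}
\Delta_n^\circ\le\varepsilon_n,\qquad\sup_{x\le\beta}|S_{jn}(x)-S_j^\circ(x)|\le C\varepsilon_n.
\end{equation}
The second bound is Lemma 3 for $(F^\circ,G^\circ)$. That lemma applies because $\bar L^\circ(\beta)\ge\bar L(\beta)/2$ by Lemma 5(a). Whenever blocks are used below, $n$ is a large member of $\{n_m\}$. We write $b=b_n$.

\medskip
\emph{Case 1: $b_n/a_n\to0$ along an infinite set $\mathcal N$.} Since $b\ge1/n$, here $r_n(b)\le Ca_n^2/b$. Take $\varepsilon_n=n^{-1/2}(\ln n)^{1/4}=o(a_n)$.

For the $Y$-block take $\theta=1$ and $\kappa=n^{-1/10}$. By Lemma 5(b), there is an interval $J\subset[\alpha,\beta]$, determined by $G^\circ$, such that
$$|J|\ge cn^{-1/10},\qquad S_Y^\circ-S_Y\ge c_1a_n\ \text{ on }J,$$
for a constant $c_1>0$. For the $T$-block take $\kappa=n^{-2}$ and a small fixed $\theta$. By Lemma 5(a), on $J$,
$$\bar L^\circ-\bar L=S_T(S_Y^\circ-S_Y)+S_Y^\circ(S_T^\circ-S_T)\ge\{c_1S_T(\beta)-\sqrt2\,C_0\theta\}a_n.$$
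Choose $\theta$ so that the expression in braces is positive. Then \eqref{circ} yields
\begin{equation}\label{gap}
1/S_j-1/S_{jn}\ge ca_n\ \text{ on }J,\qquad j=1,2.
\end{equation}
The image under $F$ of the middle third of $J$ has length at least $n^{-1/8}$ and is independent of $F^\circ$. Apply Lemma 5(c) conditionally on $G^\circ$. It gives an interval $(y_1,y_2]$ in that middle third with $F^\circ$-mass at least $c_0\theta a_n$ and $F$-mass at most $n^{-2}$. Since $dF_*^\circ=S_Y^\circ\,dF^\circ$, it follows from \eqref{circ} that
\begin{equation}\label{cluster}
y_2-y_1\le Cn^{-2},\qquad F_{*n}(y_2)-F_{*n}(y_1)\ge ca_n.
\end{equation}
The kernel has bounded variation and integral one, so it has a continuity point $v$ with $k(v)>0$. Let $t=y_1+vb$. Then $J_t\subset J$. Also $(y_2-y_1)/b\to0$, so $k_b(t-x)\ge c/b$ on $(y_1,y_2]$. As $k\ge0$, \eqref{gap} and \eqref{cluster} give $-I_1\ge ca_n^2/b$. By \eqref{i2} and Lemma 1, $|I_2|\le Ca_n=o(a_n^2/b)$. Therefore
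\begin{equation}\label{small}
\|R_{jn}(b_n)\|\ge c\,\frac{\ln n}{nb_n}\quad\text{for all large }n\in\{n_m\}.
\end{equation}

\emph{Case 2: for some $c_2>0$, $c_2a_n\le b_n\le(\ln n)^{-c_2}$ along an infinite set $\mathcal N$.} Let the $T$-block be i.i.d. For the $Y$-block take $\theta=1$ and $\kappa=C_1b$. The constant $C_1\ge1$ is chosen so large that the cell in Lemma 5(b) contains the image under $G$ of a whole window $J_t\subset[\alpha,\beta]$. With $\gamma=(n^{-1}\ln(1/\kappa))^{1/2}$, parts (a) and (b) of Lemma 5 give
\begin{equation}\label{two}
c_0\gamma\le G-G^\circ\le C_0\gamma\ \text{ on }J_t.
\end{equation}
Note that $r_n(b)\le C\gamma$. Indeed, $\ln\ln n\le C\ln(1/b)$ gives $e_n(b)\le C\gamma$. Further, $a_n^2/b\le a_n/c_2\le C\gamma$ if $b\le n^{-1/4}$, while $a_n^2/b\le n^{-3/4}\ln n\le C\gamma$ otherwise.

Take $\varepsilon_n=n^{-1/2}(\ln(1/\kappa))^{1/4}$, which is both $o(\gamma)$ and $o(b)$. Since $F^\circ=F$, \eqref{circ} and \eqref{two} give $1/S_j-1/S_{jn}\ge c\gamma$ on $J_t$ for $j=1,2$. By \eqref{bv},
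$$f_n^*(t)\ge\int k_b(t-x)S_Y^\circ(x)f(x)\,dx-C\varepsilon_n/b\ge c.$$
Hence $-I_1\ge c\gamma$. On the other hand, $\sup|\varphi|\le\mathrm{TV}(\varphi)\le C$, so
$$I_2=\int\varphi\,d(F_{*n}-F_*^\circ)+\int_{J_t}\varphi\,(G-G^\circ)f\,dx=O(\varepsilon_n)+O(b\gamma)=o(\gamma).$$
This proves \eqref{t3} in this case.

\medskip
\emph{Case 3: neither of the above holds.} Then $\ln(1/b_n)=o(\ln\ln n)$, so $r_n(b_n)\le C\lambda_n$ with $\lambda_n\triangleq(n^{-1}\ln\ln n)^{1/2}$. Take both sequences i.i.d., and fix $t\in(\alpha,\beta)$.

By Finkelstein (1971), the error of the empirical distribution function of i.i.d.\ uniform variables, divided by $\lambda_n$, is a.s.\ relatively compact in the supremum norm, with continuous limit points. Apply this to the continuously distributed variables $(2\delta_i-1)X_i$ through the probability integral transform. We find that $\Delta_n=O(\lambda_n)$, and that $F_{*n}-F_*$ and $G_{*n}-G_*$ give mass $o(\lambda_n)$ to the subintervals of $J_t$, uniformly. By \eqref{bv}, $I_2=o(\lambda_n)$, and $f_n^*(t)\ge c-C\Delta_n/b\ge c/2$ eventually.

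The representation of Lo and Singh (1986), applied to $\hat G_n$, states that a.s., uniformly in $x\le\tau$,
$$\hat G_n(x)-G(x)=S_Y(x)\Big\{\int_0^x\frac{d(G_{*n}-G_*)}{\bar L}+\int_0^x\frac{L_n-L}{\bar L^2}\,dG_*\Big\}+O\big((n^{-1}\ln n)^{3/4}\big).$$
At $x=t$ the main term is an average of bounded centred i.i.d.\ variables with variance $S_Y^2(t)\int_0^t\bar L^{-2}dG_*>0$. By the preceding paragraph it varies by $o(\lambda_n)$ over $J_t$. The same holds for $L_n-L$, with variance $L(t)\bar L(t)>0$. So for $j=1,2$, uniformly on $J_t$,
$$S_{jn}-S_j=Z_{jn}+o(\lambda_n),$$
where $Z_{jn}$ is an average of $n$ bounded, centred, nondegenerate i.i.d.\ variables. By the classical law of the iterated logarithm, a.s.\ $Z_{jn}\ge c\lambda_n$ infinitely often. For all large such $n$ we have $-I_1\ge c\lambda_n$. This completes the proof of \eqref{t3}.

\medskip
\emph{The uniform kernel.} If $b_n\le n^{-1/4}$ for all large $n$, then $a_n+a_n^2/b_n\le2r_n(b_n)$ and \eqref{t3} suffices. Otherwise let $\mathcal N=\{n:b_n>n^{-1/4}\}$. Along this set $a_n=o(b)$, so we need a lower bound $ca_n$.

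Let the $Y$-block be i.i.d. For the $T$-block take $\theta=1$ and $\kappa=n^{-2}$, and take $\varepsilon_n$ as in Case 1. As there, \eqref{cluster} holds for some $(y_1,y_2]$ in the middle third of $[\alpha,\beta]$. For this kernel, \eqref{dec} reads
$$2bR_{jn}(t,b)=\int_{J_t}\Big\{\frac1{S_{jn}}-\frac1{S_j(t)}\Big\}dF_{*n}-\int_{J_t}\Big\{\frac1{S_j}-\frac1{S_j(t)}\Big\}dF_*.$$
Put $t_i=y_i-b$ for $i=1,2$, and $\psi=1/S_{jn}-1/S_j(t_1)$. Since $S_j$ and $F_*$ are Lipschitz on $[0,\tau_1]$,
$$2b\{R_{jn}(t_2,b)-R_{jn}(t_1,b)\}=\int_{(y_1,y_2]}\psi\,dF_{*n}-\int_{[y_1-2b,\,y_2-2b)}\psi\,dF_{*n}+O(n^{-2}).$$
On $[\alpha,\beta]$ the function $1/S_j$ increases with slope at least $c$, and $1/S_{jn}-1/S_j=O(a_n)=o(b)$ by Lemmas 1 and 3. So $\psi\ge cb$ on the first interval of integration and $\psi\le0$ on the second. By \eqref{cluster}, $R_{jn}(t_2,b)-R_{jn}(t_1,b)\ge ca_n$. Hence $\|R_{jn}(b)\|\ge ca_n/2$.\epf

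\pf{Proposition 1}
We have
$$\Big(\frac{nb_n}{\ln\ln n}\Big)^{1/2}r_n(b_n)=\Big(b_n+\frac{b_n\ln(1/b_n)}{\ln\ln n}\Big)^{1/2}+\frac{\ln n}{(nb_n\ln\ln n)^{1/2}},$$
so the first claim follows from Theorem 2. If \eqref{lil} fails, the last term stays away from zero along an infinite set $\mathcal N$. Along this set $b_n/a_n\to0$, and \eqref{small} gives the second claim.\epf

\end{document}
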